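# Q-Learning through Noisy Quantizers: Optimal Horizon Dependence via Garbling under Wasserstein Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantized Q-learning treats the quantizer of a continuous-state Markov decision process (MDP) as a measurement channel, and it converges whether or not that channel is noisy. We ask whether the noiseless channel is the right one to use, and show that it is not. For Lipschitz MDPs on $[0,1]^d$ with discount factor $\beta$, every quantizer with a large number $M$ of bins has worst-case policy loss of order at least $M^{-1/d}(1-\beta)^{-2}$. This holds for every weighting of the bins, however strongly the dynamics contract. If the dynamics contract and the learner occasionally replaces the current bin by a random, much coarser description, the same algorithm has loss of order $M^{-1/d}(1-\beta)^{-1}$ for every exploration measure. No channel does better. The noise is needed only during learning and at most doubles the table, and the construction works on any compact metric space. Ordinary dithering gives the same gain under nearly uniform exploration, but we prove that long-range errors are necessary in general.

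## 1 Introduction

Let $\{X_t\}$ be a controlled Markov chain on a compact metric space $(\mathbb X,\rho)$, with actions $U_t$ in a finite set $\mathbb U$ and transition kernel $\mathcal T(\cdot|x,u)$. For a cost $c:\mathbb X\times\mathbb U\to[0,\infty)$, a discount factor $\beta\in(0,1)$ and a possibly randomized policy $\gamma$, put
$$J_\beta(x,\gamma)=E_x^\gamma\Big[\sum_{t\ge0}\beta^tc(X_t,U_t)\Big],\qquad J^*_\beta(x)=\inf_\gamma J_\beta(x,\gamma).$$
The *loss* of $\gamma$ is $\sup_x\,[J_\beta(x,\gamma)-J_\beta^*(x)]$. We write $W_1$ for the first order Wasserstein distance and assume the following throughout.

**Assumption 1.** There are $\alpha_c,\alpha_T>0$ with $\beta\alpha_T<1$ such that, for all $x,x',u$,
$$|c(x,u)-c(x',u)|\le\alpha_c\,\rho(x,x'),\qquad W_1\big(\mathcal T(\cdot|x,u),\mathcal T(\cdot|x',u)\big)\le\alpha_T\,\rho(x,x').$$

Deterministic dynamics are allowed. We say that the dynamics *contract* if $\alpha_T<1$. Set
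$$K:=\frac{\alpha_c}{1-\beta\alpha_T}.$$
The Bellman operator preserves $K$-Lipschitz functions, so $J_\beta^*$ is $K$-Lipschitz.

A *quantizer* $q$ partitions $\mathbb X$ into Borel bins $B_1,\dots,B_M$ and maps $B_i$ to a point $y_i\in B_i$. Let $\bar L$ be the largest diameter of a bin. Kara, Saldi and Yüksel (2023, Theorems 6 and 9) run Q-learning on $q(X_t)$ and prove that the limiting policy has loss at most
$$\frac{2K\bar L}{(1-\beta)^2}.\tag{1}$$

Their convergence argument regards $q$ as the measurement channel of a partially observed MDP (POMDP), and it applies to any channel with finitely many outputs. Unlike in a genuine POMDP, the learner here sees $X_t$ and may choose the channel. This suggests a question.

> *Can a noisy channel lead Q-learning to a better policy than any quantizer does?*

Adding noise to a measurement, or *garbling* it, never helps an optimal decision maker (Blackwell, 1953). In this paper we show that it does help Q-learning. For contracting dynamics it improves the worst-case loss by a factor of order $1/(1-\beta)$.

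### 1.1 Literature Review

#### 1.1.1 Error bounds for quantized MDPs

Saldi, Yüksel and Linder (2017) proved the rate $M^{-1/d}$ for quantized models in dimension $d$, and showed that its order in $M$ is optimal. Biçer, Kara and Yüksel (2025) study the design of bins and weights for kernels that are Lipschitz in total variation. Bozkurt, Mahajan, Nayyar and Ouyang (2026) bound the loss through the Lipschitz constant of the value function of the quantized model. To our knowledge, (1) is the best published guarantee for quantized Q-learning under Assumption 1.

For general state aggregation, Tsitsiklis and Van Roy (1996) obtained a factor $(1-\beta)^{-2}$ and an example attaining it. Examples of that kind fix the partition. They leave open whether contraction, or a better choice of bins, removes the factor.

One factor of the horizon can be saved by weights generated by the greedy policy itself (Van Roy, 2006), by non-stationary policies (Scherrer and Lesner, 2012), by optimistic exploration (Dong, Van Roy and Zhou, 2019), or by policy gradient methods (Russo, 2023). These approaches change the exploration, the algorithm or the class of policies. We change only the channel.

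#### 1.1.2 Q-learning with noisy measurements

Q-learning through a channel is the soft state aggregation of Singh, Jaakkola and Jordan (1995), who proved convergence for finite state spaces. Kara and Yüksel (2023) treat continuous state spaces. Related interpolation schemes appear in Gordon (1995) and Szepesvári and Smart (2004). We know of no result showing that a noisy channel outperforms every noiseless one.

Our proofs borrow three ideas. Combining contraction at long range with overlap at short range is the principle behind Harris-type theorems (Hairer and Mattingly, 2011; Eberle and Majka, 2019). Our noise is a truncated form of the exponential mechanism of McSherry and Talwar (2007), and it plays the role of a random low-diameter partition (Bartal, 1996). Theorem 5 rests on the classical fact that multilinear interpolation preserves coordinatewise Lipschitz bounds.

**Contributions and Main Results.**

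- Theorem 1 shows that for $\alpha_T\le1$ no choice of bins and weights improves the order of (1), in $M$, in $\beta$ or in $\alpha_T$.
- Theorem 2 extends (1) to all channels. Theorem 3 then garbles an arbitrary quantizer so that
$$\frac{1}{(1-\beta)^2(1-\beta\alpha_T)}\quad\text{is replaced by}\quad\frac{1}{(1-\beta)(1-\beta\alpha_T)^2},$$
for every weighting measure. The price is a factor of order $\min\{\log(2M),\,d\log(2d)\}$.
- Theorem 4 shows that the resulting dependence on $M$ and $\beta$ is optimal among all channels, for each fixed $\alpha_T<1$.
- Theorem 5 shows that stochastic rounding is order optimal when the weights are nearly uniform. Theorem 6 shows that every short-range channel fails for some weights.
- Section 3 transfers the upper and lower bounds to the learning algorithm.

### 1.2 Proposed Approach

A quantizer is discontinuous. Two states can be arbitrarily close and lie in different bins, and the finite model then treats them as a full bin width apart. This can undo the contraction of the dynamics at every step. The model may therefore keep two adjacent bins separate forever and give them values that differ by about $K\bar L/(1-\beta)$.

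The greedy policy is willing to pay that amount once, to cross into the better bin. If the true state never crosses, it pays at every step. This is the source of the second factor $1/(1-\beta)$.

We prevent this by making nearby states produce the same output from time to time:

- Step 1: Quantize the state space.
- Step 2: At each step, with a small probability, replace the bin by a random nearby point of a coarse net.
- Step 3: Run Q-learning on the resulting outputs.
- Step 4: Discard the coarse rows of the table and apply the greedy policy on the original bins.

## 2 Near Optimality of Finite Models Built from Channels

### 2.1 The Finite Model of a Channel

A *channel* is a stochastic kernel $O$ from $\mathbb X$ to a finite set $\mathbb Y$ such that every set $S_y:=\{x:O(y|x)>0\}$ is nonempty. A quantizer is the channel $O(y_i|x)=1_{B_i}(x)$.

A *weighting measure* is a probability measure $\pi$ on $\mathbb X$ under which every output has positive probability. It defines the reverse channel
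$$\pi_y(dx)=\frac{O(y|x)\,\pi(dx)}{\int O(y|x')\,\pi(dx')}.$$
The Q-function of the finite model is the unique solution of
$$\hat Q(y,u)=\int\Big[c(x,u)+\beta\int W(x_1)\,\mathcal T(dx_1|x,u)\Big]\pi_y(dx),\qquad W(x)=\sum_yO(y|x)\min_v\hat Q(y,v).\tag{2}$$
It depends continuously on the costs and transition probabilities of the finite model. It is also the limit of Q-learning when $\pi$ is the invariant measure under exploration (Section 3).

A *greedy* map satisfies $\hat\gamma(y)\in\arg\min_u\hat Q(y,u)$. It is applied by drawing $Y_t\sim O(\cdot|X_t)$ and playing $\hat\gamma(Y_t)$. Let $\mathcal R(O,\pi)$ be the supremum of its loss over all greedy maps and all MDPs on $\mathbb X$ that satisfy Assumption 1 with the given $\beta,\alpha_c,\alpha_T$.

The cube $[0,1]^d$ always carries the $\ell_1$ norm $\|\cdot\|$.

### 2.2 Noiseless Channels: A Lower Bound for Every Quantizer and Every Weighting Measure

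**Theorem 1.** Let $\mathbb X=[0,1]^d$ and $0<\alpha_T\le1$. For every quantizer $q$ with at most $M$ bins and every weighting measure $\pi$,
$$\text{(i)}\qquad\mathcal R(q,\pi)\ge\frac{\alpha_c}{1-\beta}\min\Big\{\frac1{60},\ \frac{\beta M^{-1/d}}{8(1-\beta)}\Big\},$$
$$\text{(ii)}\qquad\mathcal R(q,\pi)\ge\min\Big\{\frac{\alpha_c}{300},\ \frac{\beta KM^{-1/d}}{8(1-\beta)^2}\Big\}.$$

*Proof.* See Appendix A.

The bins are arbitrary Borel sets, and $\alpha_T$ may be arbitrarily small. The weights may be uniform or concentrated at chosen points, so the theorem covers planning as well as learning.

### 2.3 Noisy Channels: Error Bounds under Arbitrary Weighting Measures

We return to a general compact metric space.

**Theorem 2.** Suppose that $D>0$ and $\eta\in[0,1]$ satisfy

- (a) $\sum_yO(y|x)\operatorname{diam}(S_y)\le D$ for all $x$;
- (b) $\sum_y\min\{O(y|x),O(y|x')\}\ge\eta$ whenever $\rho(x,x')\le4D/(1-\beta\alpha_T)$.

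Then, for every weighting measure $\pi$,
$$\mathcal R(O,\pi)\le\frac{12KD}{(1-\beta)(1-\beta+\beta\eta)}.$$
Moreover, let $y(\cdot)$ be a Borel map with $x\in S_{y(x)}$ and $\operatorname{diam}(S_{y(x)})\le D$ for all $x$. Then the deterministic policy $x\mapsto\hat\gamma(y(x))$ has loss at most twice this bound.

*Proof.* See Appendix B.

Taking $D=\bar L$ and $\eta=0$ recovers (1) up to a constant. The two conditions compete: noise raises $\eta$, but it also raises $D$, and with it the distance over which overlap is required. The following construction balances them.

Let $q$ be any quantizer with $\bar L>0$, and write $\mathbb Y_q=\{y_1,\dots,y_M\}$. Put
$$r=\frac{10\bar L}{1-\beta\alpha_T},$$
and let $Z$ be a maximal subset of $\mathbb Y_q$ whose points are more than $r$ apart. Let $k$ be the smallest positive integer such that
$$2^k\ge4N_k+2,\qquad\text{where }N_k=\max_{y\in\mathbb Y_q}\#\{z\in Z:\rho(y,z)<kr\}.$$
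Define
$$\zeta=\frac{1-\beta\alpha_T}{22k},\qquad w(y,z)=\big(2^{\,k-\rho(y,z)/r}-1\big)^+.$$

The *garbled quantizer* $O_q$ acts as follows. With probability $1-\zeta$ it reports $q(x)$. With probability $\zeta$ it reports a *coarse symbol* $z\in Z$, drawn with probability proportional to $w(q(x),z)$. Coarse symbols are kept distinct from the symbols in $\mathbb Y_q$, so there are at most $2M$ outputs. The output depends on $x$ only through $q(x)$, and the only information about the MDP that is used is the number $\beta\alpha_T$.

**Theorem 3.** For every weighting measure, let $\hat\gamma$ be greedy for the finite model of $O_q$. Both its randomized application and the deterministic policy $\hat\gamma\circ q$ have loss at most
$$\frac{48K\bar L}{1-\beta}\,\min\Big\{\frac1{1-\beta},\ \frac{88k}{1-\beta\alpha_T}\Big\}.\tag{3}$$
Here $k\le\lceil\log_2(4M+2)\rceil$. If $\mathbb X$ lies in a normed space of dimension $d$, then also $k\le\lceil6d\log_2(2d)\rceil$.

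*Proof.* See Appendix C.

The remaining factor $1/(1-\beta)$ cannot be removed by any channel.

**Theorem 4.** Let $\mathbb X=[0,1]^d$ and $0<\alpha_T\le1$. For every channel $O$ with at most $M$ outputs and every weighting measure $\pi$,
$$\mathcal R(O,\pi)\ge\frac{\alpha_cM^{-1/d}}{12(1-\beta)(1-\beta\alpha_T+M^{-1/d})}.$$

*Proof.* See Appendix D.

### 2.4 Short-Range Noise under Regular and Irregular Weighting Measures

A more familiar way to add noise is to dither. For $h=1/n$, *stochastic rounding* has outputs $\mathbb Y=\{0,h,\dots,1\}^d$ and
$$O_h(y|x)=\prod_{i=1}^d\big(1-|x_i-y_i|/h\big)^+.$$

**Theorem 5.** Let $\mathbb X=[0,1]^d$. Suppose that $\pi$ has a positive density $f$ with $f(x)\le(1+\delta)f(x')$ whenever $\|x-x'\|_\infty\le2h$. If $\beta\alpha_T(1+4d\delta)<1$, then
$$\mathcal R(O_h,\pi)\le\frac{4d\,\alpha_ch}{(1-\beta)\big(1-\beta\alpha_T(1+4d\delta)\big)}.$$

*Proof.* See Appendix E.

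In learning, however, $\pi$ is dictated by the system and may be singular. Small perturbations are then not enough, whatever their distribution.

**Theorem 6.** Let $\mathbb X=[0,1]^d$ and $0<\alpha_T\le1$. Let $O$ have at most $M$ outputs, and suppose that every $S_y$ has diameter at most $\Delta$, where
$$\Delta\le\tfrac14,\qquad(1-\alpha_T)\Delta\le\tfrac18\alpha_TM^{-1/d}.$$
Then there is a weighting measure $\pi$ with
$$\mathcal R(O,\pi)\ge\frac{\beta\alpha_cM^{-1/d}}{5(1-\beta)^2}.$$

*Proof.* See Appendix F.

Thus, for $\tfrac12\le\alpha_T<1$ and large $M$, a channel that works for all weights must sometimes confuse states at distance of order $M^{-1/d}/(1-\alpha_T)$. As $\beta\to1$, this is the order of the range of the garbled uniform quantizer.

### 2.5 Comparison and discussion

**Corollary 7.** Let $\mathbb X=[0,1]^d$, $0<\alpha_T\le1$, $\beta\ge\frac12$ and $M^{1/d}\ge(1-\beta)^{-3}$. Up to factors depending only on $d$, the best values attainable with at most $M$ outputs are as follows.

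| | $\inf_\pi\mathcal R$ | $\sup_\pi\mathcal R$ |
|---|---|---|
| Quantizers | $\dfrac{KM^{-1/d}}{(1-\beta)^2}$ | $\dfrac{KM^{-1/d}}{(1-\beta)^2}$ |
| All channels | $\dfrac{KM^{-1/d}}{1-\beta}$ | between $\dfrac{KM^{-1/d}}{1-\beta}$ and $\dfrac{KM^{-1/d}}{(1-\beta)(1-\beta\alpha_T)}$ |

*Proof.* The hypotheses give $M^{-1/d}\le(1-\beta)^2(1-\beta\alpha_T)$, so the lower bounds follow from Theorems 1(ii) and 4. For the upper bounds, apply Theorem 2 with $\eta=0$, and Theorem 3, to the uniform quantizer with $\lfloor(M/2)^{1/d}\rfloor$ bins per side. Apply Theorem 5 to Lebesgue measure with $n=\lfloor M^{1/d}\rfloor-1$. ∎

For each fixed $\alpha_T<1$, all four entries are determined as functions of $M$ and $\beta$, and noise gains exactly one factor of the horizon. We have not determined the power of $1-\beta\alpha_T$ in the last entry. In particular, for $\alpha_T=1$ we prove a gain only for regular weights.

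The gain also shows in the size of the table. Suppose that the loss per stage, $(1-\beta)\mathcal R$, must be at most $\varepsilon\alpha_c$, where $\varepsilon<1/60$. By Theorem 1(i), every quantizer needs at least
$$\Big(\frac{\beta}{8\varepsilon(1-\beta)}\Big)^d$$
bins. By Theorem 3, for $\alpha_T<1$ a garbled quantizer needs at most $\big(C_d/(\varepsilon(1-\alpha_T)^2)\big)^d$ outputs, for every $\beta$.

## 3 The Garbled Q-Learning Algorithm and its Convergence to Near-Optimality

### 3.1 Q-Learning through a Channel

Draw $Y_t\sim O(\cdot|X_t)$ with fresh randomness at each step. Let $n_t$ be the number of times $s\le t$ at which $(Y_s,U_s)=(Y_t,U_t)$. The algorithm changes one entry per step:
$$Q_{t+1}(Y_t,U_t)=Q_t(Y_t,U_t)+\frac{c(X_t,U_t)+\beta\min_vQ_t(Y_{t+1},v)-Q_t(Y_t,U_t)}{1+n_t}.\tag{4}$$

**Assumption 2.** Each action is drawn from a fixed distribution with full support, independently of the past and of the current state and output. The resulting chain $\{X_t\}$ is positive Harris recurrent, and its invariant measure $\pi$ is a weighting measure for $O$.

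**Theorem 8** (Kara and Yüksel, 2023, Theorem 4.1; restated as Theorem 8 of Kara, Saldi and Yüksel, 2023). Under Assumption 2, the iterates (4) converge almost surely to the solution $\hat Q$ of (2).

> **Algorithm 1: Garbled Q-Learning**
>
> *Input:* a quantizer $q$, the number $\beta\alpha_T$, an exploration distribution, a table $Q_0$ and a run length $T$.
>
> 1. Construct $O_q$ as in Section 2.3, and draw $Y_0\sim O_q(\cdot|X_0)$.
> 2. For $t=0,\dots,T-1$: draw $U_t$, observe the cost and $q(X_{t+1})$, draw $Y_{t+1}\sim O_q(\cdot|X_{t+1})$, and apply (4).
> 3. Return a policy $\gamma_T$, constant on each bin, with $\gamma_T(x)\in\arg\min_uQ_T(q(x),u)$.

### 3.2 Error Analysis for the Learned Policies

**Corollary 9.** Suppose that Assumption 2 holds for the noiseless quantizer $q$. Then, almost surely, for all sufficiently large $T$, the policy returned by Algorithm 1 has loss at most (3).

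*Proof.* Each output of $O_q$ is produced with positive probability by some bin, so Assumption 2 holds for $O_q$. By Theorem 8, $Q_T\to\hat Q$. The table is finite, so every greedy map of $Q_T$ is eventually greedy for $\hat Q$. Now apply Theorem 3. ∎

The lower bounds treat $\pi$ as a free parameter. The next result shows that they occur in actual runs of the algorithm.

**Proposition 10.** Take any of the two-action MDPs constructed for a pair $(O,\pi)$ in the proofs of Theorems 1, 4 and 6 or in Section 4. One can add a third action and choose the exploration so that Assumptions 1 and 2 hold, the invariant measure is arbitrarily close to $\pi$ in total variation, and the limiting policy of (4) satisfies the same lower bound.

*Proof.* Add an action that redraws the state from $\pi$, at a constant cost greater than $\|c\|_\infty/(1-\beta)$. Assumption 1 is preserved. Costs are nonnegative, so the new action is never optimal, either in the MDP or in a finite model.

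Choose this action with probability $1-\omega$ during exploration. The chain satisfies Doeblin's condition, and its invariant measure dominates $(1-\omega)\pi$. Each of the lower bounds uses only that action 1 is the unique greedy action at certain outputs. By continuity of $\hat Q$, this remains true for small $\omega$. ∎

These results concern the limit of the iterates. We make no claim about the speed of convergence.

## 4 A One-Dimensional Example

The following example shows that it is not enough to place the grid at random once.

Let $\mathbb X=[0,1]$, $\mathbb U=\{0,1\}$ and $h=1/n$ with $n\ge3$. The next state is always $h$ or $2h$. Writing $[\,\cdot\,]_0^1$ for truncation to $[0,1]$, set
$$\mathcal T(\{2h\}|x,0)=\Big[\frac{x}{2h}-\frac14\Big]_0^1,\qquad\mathcal T(\{2h\}|x,1)=\Big[2-\frac{x}{2h}\Big]_0^1,\qquad c(x,u)=x+\tau u,$$
where $\tau=\beta h/(3(1-\beta))$. Assumption 1 holds with $\alpha_c=1$ and $\alpha_T=\frac12$. Let $\pi$ put mass $(1-\omega)/2$ on each of $h/2$ and $5h/2$, and spread the remaining mass uniformly.

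Take the uniform quantizer of width $2h$ with a uniformly random offset. With probability $\frac12$, a bin boundary falls in $(h,2h)$. On this event the reverse channels of the two adjacent bins tend to $\delta_{h/2}$ and $\delta_{5h/2}$ as $\omega\to0$, uniformly in the offset.

In the limiting model, action 0 keeps each of these bins fixed, and action 1 moves the right bin to the left one with probability $\frac14$. If action 0 were greedy in the right bin, the two values would differ by at least $2h/(1-\beta)$. Action 1 would then be better by at least $\beta h/(2(1-\beta))-\tau>0$, a contradiction. So action 1 is the unique greedy action there for small $\omega$.

The true system, started at $2h$, stays there under action 1 and pays $2h+\tau$ at every step. Always playing 0 costs at most $2h$ per step. The loss is therefore at least $\tau/(1-\beta)$. Stochastic rounding with mesh $h$ has the same two limiting reverse channels, and the same lower bound.

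Now let $\beta=1-h$. The loss per stage is at least $\beta/3$, however fine the grid. If the same quantizer is garbled during learning, Theorem 3 makes the loss per stage $O(h)$ for every offset.

## Appendix A. Proof of Theorem 1

All MDPs in the lower bounds have $\mathbb U=\{0,1\}$. We write $\pi_B$ for the reverse channel of the bin $B$.

**Step 1: Large bins.** By the triangle inequality, some bin $B$ contains a point $a$ with $\int\|x-a\|\,\pi_B(dx)>\bar L/3$. Take
$$\mathcal T\equiv\delta_a,\qquad c(x,0)=\alpha_c\|x-a\|,\qquad c(x,1)=\alpha_c\bar L/3.$$
Action 1 is the unique greedy action in $B$, whereas $J_\beta^*(a)=0$. Hence
$$\mathcal R(q,\pi)\ge\frac{\alpha_c\bar L}{3(1-\beta)}.\tag{5}$$

In the remaining steps we assume that $\bar L\le1/20$ and that $\alpha\in\{0,\alpha_T\}$ satisfies $\alpha\bar L\le(1-\beta)/100$. With $K_\alpha=\alpha_c/(1-\beta\alpha)$, we prove
$$\mathcal R(q,\pi)\ge\frac{\beta K_\alpha M^{-1/d}}{8(1-\beta)^2}.\tag{6}$$
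Part (i) follows from (6) with $\alpha=0$ when $\bar L\le1/20$, and from (5) otherwise. Part (ii) follows from (6) with $\alpha=\alpha_T$ when $\bar L\le(1-\beta)/100$, and from (5) otherwise.

**Step 2: Two touching bins with distant means.** Let $m_B$ be the mean of $\pi_B$, and put $s=M^{-1/d}/4$. The open $\ell_\infty$ balls of radius $s$ around the means have total volume at most $2^{-d}$, so they do not cover the closed cube $[\frac14,\frac34]^d$. Choose a point $\xi$ of this cube with $\|\xi-m_B\|_\infty\ge s$ for all bins $B$.

Define
$$\Phi(x)=\operatorname{conv}\{m_B:x\in\overline B\}.$$
This set is nonempty, compact and convex, and its points lie within $\bar L$ of $x$. There are finitely many bins, so $\Phi(x')\subset\Phi(x)$ for all $x'$ near $x$, and $\Phi$ has a closed graph.

The correspondence $x\mapsto\xi+x-\Phi(x)$ maps $[0,1]^d$ into itself. By Kakutani's theorem it has a fixed point $o$, which means that $\xi\in\Phi(o)$. In particular $\|o-\xi\|\le\bar L$, so $o\in[\frac15,\frac45]^d$.

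Let $B'$ be the bin containing $o$. Since $\xi\in\Phi(o)$ and $\|\xi-m_{B'}\|_\infty\ge s$, there is another bin $B$ with $o\in\overline B\setminus B$ and $\|m_B-m_{B'}\|_\infty\ge s$. Choose a signed coordinate vector $e$ such that
$$\ell:=\langle e,m_B-m_{B'}\rangle\ge s.$$

**Step 3: An idealized model.** Put $b=o+e/5$. Its bin $B''$ differs from $B$ and $B'$, because $\bar L<1/5$. Define
$$\phi(x)=\min\big\{\tfrac15,\,(\langle e,x-o\rangle+\bar L)^+\big\},\qquad p=5\alpha\phi,\qquad\tau=\frac{0.7\,\beta K_\alpha\ell}{1-\beta}.$$
On $B''$ we have $\phi=1/5$ and $p=\alpha$. On $B\cup B'$ the function $\phi$ is affine with values in $[0,2\bar L]$, so $p\le(1-\beta)/10$ there. Denoting averages over bins by subscripts, we have $\phi_B-\phi_{B'}=\ell$.

For a point $a\in B$ and functions $\psi_0,\psi_1:\mathbb X\to[0,1]$, let
$$c(x,u)=\alpha_c\phi(x)+\tau u,$$
$$\mathcal T(\cdot|x,u)=p(x)\delta_b+(1-p(x))\big[\psi_u(x)\delta_a+(1-\psi_u(x))\delta_o\big].\tag{7}$$
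The finite model does not depend on which $a\in B$ is used.

First take $\psi_0=1_B$ and $\psi_1=1_{\{o\}}$. This kernel is not Lipschitz, but its finite model is well defined. Let $v,v',v''$ be the optimal values of $B,B',B''$ in that model, and put
$$g=(1-\beta)v',\qquad\kappa=\alpha_c+5\beta\alpha(v''-v').$$

In $B''$ the two actions have the same transitions, so $v''=\alpha_c/5+\beta\alpha v''+\beta(1-\alpha)v'$. This gives
$$(1-\beta\alpha)\kappa=\alpha_c-5\beta\alpha g.$$
Playing action 0 in $B'$ gives $v'\le\kappa\phi_{B'}+\beta v'$, that is, $g\le\kappa\phi_{B'}$. Together these imply
$$\kappa\ge\frac{\alpha_c}{1-\beta\alpha+\beta p_{B'}}\ge\frac{K_\alpha}{1.1}.$$

Suppose that action 0 is greedy in $B$. Then $v=\alpha_c\phi_B+\beta p_Bv''+\beta(1-p_B)v$, and so
$$(1-\beta+\beta p_B)(v-v')=\kappa\phi_B-g\ge\kappa\ell.$$
Since $\psi_1=0$ on $B$, it follows that
$$\hat Q(B,0)-\hat Q(B,1)=\beta(1-p_B)(v-v')-\tau\ge\Big(\frac{0.9}{1.21}-0.7\Big)\frac{\beta K_\alpha\ell}{1-\beta}>0.$$
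This is a contradiction. Hence action 1 is the unique greedy action in $B$.

**Step 4: A Lipschitz model.** Make three changes in (7):

- Replace $p$ by $\theta p$, with $\theta<1$ close to 1.
- Replace $\psi_0$ by a $[0,1]$-valued Lipschitz function close to $1_B$ in $L^1(\pi)$.
- Replace $\psi_1$ by a $[0,1]$-valued Lipschitz function that equals 1 near $o$ and vanishes outside a small ball around $o$.

The resulting finite model can be made arbitrarily close to that of Step 3. Fix these choices so that action 1 remains the unique greedy action in $B$.

We choose $a$ last. If $f$ is 1-Lipschitz and $f(o)=0$, then
$$\int f\,d\mathcal T(\cdot|x,u)=\theta p(x)f(b)+(1-\theta p(x))\psi_u(x)f(a).$$
The Lipschitz constant of this function of $x$ is at most $\theta\alpha+C\|a-o\|$, where $C$ does not depend on $a$ or $f$. We have $\theta\alpha<\alpha_T$ and $o\in\overline B$. So for $a\in B$ close enough to $o$, Assumption 1 holds and $\psi_1(a)=1$.

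Let $Q^*$ be the optimal Q-function of this MDP. The kernels of the two actions differ only by moving mass between $a$ and $o$. Therefore
$$Q^*(a,1)-J_\beta^*(a)\ge Q^*(a,1)-Q^*(a,0)\ge\tau-K\|a-o\|.$$
Under the greedy policy, the state remains at $a$ with probability at least $1-(1-\beta)/10$ per step. By telescoping,
$$J_\beta(a,\hat\gamma)-J_\beta^*(a)=\sum_{t\ge0}\beta^tE\big[Q^*(X_t,U_t)-J_\beta^*(X_t)\big]\ge\frac{\tau-K\|a-o\|}{1.1(1-\beta)}.$$
For $a$ close to $o$, this exceeds $\beta K_\alpha\ell/(2(1-\beta)^2)$, which proves (6). ∎

## Appendix B. Proof of Theorem 2

For a bounded Borel function $V$, define
$$G_V(x,u)=c(x,u)+\beta\int V\,d\mathcal T(\cdot|x,u),\qquad\mathcal FV(x)=\sum_yO(y|x)\min_u\int G_V(x',u)\,\pi_y(dx').$$
The operator $\mathcal F$ is a $\beta$-contraction in the supremum norm, and its fixed point is the function $W$ in (2). Write $\ell_y=\operatorname{diam}(S_y)$. Note that $\pi_y$ is concentrated on $S_y$.

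**Lemma 11.** Suppose that condition (a) of Theorem 2 holds and that
$$|G_W(x,u)-G_W(x',u)|\le A\rho(x,x')+b\qquad\text{for all }x,x',u.$$
Put $e=AD+b$. Then the greedy policy has loss at most $2e/(1-\beta)$, and the deterministic policy of Theorem 2 has loss at most $4e/(1-\beta)$.

*Proof.* For $x\in S_y$,
$$|G_W(x,u)-\hat Q(y,u)|\le A\ell_y+b.\tag{8}$$
Averaging over $y\sim O(\cdot|x)$ gives
$$W(x)\le\min_uG_W(x,u)+e,\qquad\sum_yO(y|x)\,G_W(x,\hat\gamma(y))\le W(x)+e.$$
Iterating the first inequality gives $W\le J_\beta^*+e/(1-\beta)$. Iterating the second gives $J_\beta(\cdot,\hat\gamma)\le W+e/(1-\beta)$. This proves the first claim.

For the deterministic policy, (8) and the second inequality give
$$G_W\big(x,\hat\gamma(y(x))\big)\le\min_uG_W(x,u)+2e\le W(x)+3e.$$
Its cost is therefore at most $W+3e/(1-\beta)$. ∎

Now put
$$b=\frac{4KD}{1-\beta+\beta\eta},$$
and let $\mathcal C$ be the set of bounded Borel functions $V$ with
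$$|V(x)-V(x')|\le2K\rho(x,x')+b\qquad\text{for all }x,x'.$$
This set is nonempty and closed. We show that $\mathcal F$ maps it into itself, which implies $W\in\mathcal C$.

Let $V\in\mathcal C$. Coupling the transition kernels optimally, and using $\alpha_c+2\beta\alpha_TK=2K-\alpha_c$, we obtain
$$|G_V(x,u)-G_V(x',u)|\le(2K-\alpha_c)\rho(x,x')+\beta b.\tag{9}$$
Fix $x,x'$. If $x\in S_y$ and $x'\in S_{y'}$, any point of $S_y$ is within $\rho(x,x')+\ell_y+\ell_{y'}$ of any point of $S_{y'}$. By (9), the minima in the definition of $\mathcal FV$ for $y$ and $y'$ differ by at most
$$(2K-\alpha_c)\big(\rho(x,x')+\ell_y+\ell_{y'}\big)+\beta b.$$
They are equal if $y=y'$.

Couple $O(\cdot|x)$ and $O(\cdot|x')$ so that the outputs agree with probability $\theta=\sum_y\min\{O(y|x),O(y|x')\}$. By (a),
$$|\mathcal FV(x)-\mathcal FV(x')|\le2K\rho(x,x')+\big[4KD-\alpha_c\rho(x,x')+\beta(1-\theta)b\big].$$
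If $\rho(x,x')>4KD/\alpha_c=4D/(1-\beta\alpha_T)$, the bracket is at most $b$. Otherwise $\theta\ge\eta$ by (b), and the bracket is at most $4KD+\beta(1-\eta)b=b$. Thus $\mathcal FV\in\mathcal C$.

By (9) with $V=W$, Lemma 11 applies with
$$e=2KD+b\le\frac{6KD}{1-\beta+\beta\eta}.\qquad∎$$

## Appendix C. Proof of Theorem 3

We verify the hypotheses of Theorem 2 with $D=2\bar L$ and $\eta=\zeta/4$.

An ordinary symbol has $\operatorname{diam}(S_y)\le\bar L$. A coarse symbol has
$$\operatorname{diam}(S_z)\le2kr+2\bar L\le\frac{22k\bar L}{1-\beta\alpha_T}=\frac{\bar L}{\zeta}.$$
Coarse symbols have total probability $\zeta$, so (a) holds.

Suppose that $\rho(x,x')\le8\bar L/(1-\beta\alpha_T)$. Then $y=q(x)$ and $y'=q(x')$ satisfy $\rho(y,y')\le r$. Put $\Sigma(y)=\sum_zw(y,z)$, and assume by symmetry that $\Sigma(y)\ge\Sigma(y')$.

By maximality of $Z$, some $z$ is within $r$ of $y$. Hence $\Sigma(y)\ge2^{k-1}-1\ge2N_k$. At most $N_k$ points have $w(y,z)>0$, and each of them satisfies
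$$w(y',z)\ge2^{\,k-1-\rho(y,z)/r}-1=\frac{w(y,z)-1}{2}.$$
Therefore
$$\sum_z\min\Big\{\frac{w(y,z)}{\Sigma(y)},\frac{w(y',z)}{\Sigma(y')}\Big\}\ge\frac{\Sigma(y)-N_k}{2\Sigma(y)}\ge\frac14.$$
This proves (b). Since $1-\beta+\beta\eta\ge\max\{1-\beta,\eta\}$, Theorem 2 with $y(\cdot)=q$ gives (3).

The first bound on $k$ follows from $N_k\le M$. In a normed space of dimension $d$, comparing volumes gives $N_j\le(2j+1)^d$ for every $j$. For $j=\lceil6d\log_2(2d)\rceil$ we have $2j+1\le15d^2$, so
$$4N_j+2\le4(15d^2)^d+2\le(64d^6)^d\le2^j.$$
Hence $k\le j$. ∎

## Appendix D. Proof of Theorem 4

Put $s=M^{-1/d}/6$. The uniform grid with $\lceil(2M)^{1/d}\rceil\le3M^{1/d}$ intervals per side has more than $2M$ points, and the open balls of radius $s$ around them are disjoint. Each $\pi_y$ gives mass at least $\frac12$ to at most two of these balls. So there is a grid point $o$ whose ball has mass less than $\frac12$ under every $\pi_y$.

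Choose $a\in\mathbb X$ with $\|a-o\|=\frac12$, and define
$$\phi_0(x)=\min\{\|x-o\|,\tfrac12\},\qquad\phi_1=\max\{\phi_0,s\}-\tfrac s2.$$
Both functions are 1-Lipschitz with values in $[0,\frac12]$. Since $\phi_1(x)-\phi_0(x)=(s-\|x-o\|)^+-s/2$, we have
$$\int\phi_1\,d\pi_y<\int\phi_0\,d\pi_y\qquad\text{for every }y.$$
The MDP
$$c(x,u)=\alpha_c\phi_u(x),\qquad\mathcal T(\cdot|x,u)=2\alpha_T\phi_u(x)\,\delta_a+\big(1-2\alpha_T\phi_u(x)\big)\delta_o$$
satisfies Assumption 1, and $J_\beta^*(o)=0$.

By (2),
$$\hat Q(y,u)=\kappa\int\phi_u\,d\pi_y+\beta W(o),\qquad\kappa=\alpha_c+2\beta\alpha_T\big(W(a)-W(o)\big).$$
All entries of $\hat Q$ lie in an interval of length $|\kappa|/2$, and hence so do the values of $W$. Thus $|\kappa-\alpha_c|\le\beta\alpha_T|\kappa|$, which forces $\kappa>0$. Action 1 is therefore the unique greedy action at every output.

Starting from $o$ under action 1, the means $m_t=E\phi_1(X_t)$ satisfy
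$$m_0=\tfrac s2,\qquad m_{t+1}=\tfrac s2+\alpha_T(1-2s)m_t.$$
The loss is at least
$$\alpha_c\sum_{t\ge0}\beta^tm_t=\frac{\alpha_cs}{2(1-\beta)(1-\beta\alpha_T+2\beta\alpha_Ts)},$$
which implies the claim. ∎

## Appendix E. Proof of Theorem 5

Let $\lambda_y$ be the reverse channel of $O_h$ under Lebesgue measure. It is the law of $y+h\Xi$, reflected into the cube, where $\Xi$ has independent triangular coordinates on $[-1,1]$. Reflection is 1-Lipschitz, so $W_1(\lambda_y,\lambda_{y'})\le h$ for neighbouring grid points.

The hypothesis on $f$ gives $\pi_y\ge\lambda_y/(1+\delta)$. The two measures can therefore be coupled to agree with probability at least $1-\delta$. Since $\operatorname{diam}(S_y)\le2dh$, we get $W_1(\pi_y,\lambda_y)\le2dh\delta$. For neighbours, then,
$$W_1(\pi_y,\pi_{y'})\le\theta h,\qquad\theta:=1+4d\delta.$$

Put $A=\alpha_c/(1-\beta\alpha_T\theta)$. If $V$ is $\theta A$-Lipschitz, each $G_V(\cdot,u)$ is $A$-Lipschitz. The minima in the definition of $\mathcal FV$ then differ by at most $\theta Ah$ at neighbouring grid points. The function $\mathcal FV$ is their multilinear interpolation, so it is $\theta A$-Lipschitz in the $\ell_1$ norm.

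It follows that $W$ is $\theta A$-Lipschitz and that $G_W(\cdot,u)$ is $A$-Lipschitz. Apply Lemma 11 with $b=0$ and $D=2dh$. ∎

## Appendix F. Proof of Theorem 6

Put $s=M^{-1/d}/4$ and $g(v)=v_1+\sum_{i\ge2}|v_i|$, so that $\max\{g(v),g(-v)\}=\|v\|$. Call $a$ *extreme for $y$* if $a\in S_y$ and $g(z-a)<s$ for all $z\in S_y$. Two points that are extreme for the same output are at distance less than $s$.

The cube $[\frac12,1]^d$ contains more than $M$ points at mutual distance at least $s$. One of them, say $a$, is therefore extreme for no output. Put $R=2\Delta$ and $o=a-Re_1\in\mathbb X$. For each $y$ with $a\in S_y$, choose $z_y\in S_y$ with $g(z_y-a)\ge s$. Then
$$\|z_y-o\|\ge g(z_y-o)\ge R+s.$$

Let $\pi^0$ be uniform on $o$ and the points $z_y$. No set $S_y$ contains $o$ together with $a$ or with one of the chosen points. So under $\pi^0$, every output of $o$ has reverse channel $\delta_o$. Every output of $a$ has a reverse channel concentrated on $\{\|x-o\|\ge R+s\}$.

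Let $\phi(x)=\min\{\|x-o\|,R+s\}$ and $\tau=4\beta\alpha_cs/(5(1-\beta))$. Consider the MDP whose next state is always $o$ or $a$, with
$$\mathcal T(\{a\}|x,0)=\frac{\phi(x)}{R+s},\qquad\mathcal T(\{a\}|x,1)=1-\frac{(\phi(x)-R)^+}{R+s},\qquad c(x,u)=\alpha_c\phi(x)+\tau u.$$
Its kernel is $W_1$-Lipschitz with constant $R/(R+s)$. This is at most $\alpha_T$ by the hypothesis on $\Delta$.

The outputs of $o$ and $a$ form a closed part of the finite model, which is well defined under $\pi^0$. The outputs of $o$ have value 0. The outputs of $a$ have a common value $v$, with
$$\hat Q(y,0)=\alpha_c(R+s)+\beta v,\qquad\hat Q(y,1)=\alpha_c(R+s)+\tau+\frac{\beta Rv}{R+s}.$$
If action 0 were greedy, then $v=\alpha_c(R+s)/(1-\beta)$, and
$$\hat Q(y,0)-\hat Q(y,1)=\frac{\beta\alpha_cs}{1-\beta}-\tau>0,$$
a contradiction. So action 1 is the unique greedy action at every output of $a$. By continuity, this remains true for $\pi=(1-\omega)\pi^0+\omega\pi^1$, where $\pi^1$ is any weighting measure and $\omega>0$ is small.

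From $a$, the greedy policy stays at $a$ and pays $\alpha_cR+\tau$ per step. Always playing 0 costs at most $\alpha_cR$ per step. The loss is at least $\tau/(1-\beta)$, which is the claimed bound. ∎
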